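# What a recurrent network learns from noise under balanced spike-timing-dependent plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a linear recurrent network that receives only spatially correlated white noise, and whose connectivity evolves slowly under an antisymmetric spike-timing-dependent rule with decay. The averaged dynamics has an exact formulation in terms of an energy and a friction operator, at any connection strength. Above an explicit noise level, the network breaks time-reversal symmetry. It groups the principal axes of the noise in consecutive pairs and rotates each pair at a frequency that encodes its variance. Stronger noise can make the friction negative. For nearly isotropic noise, the network then pairs the strongest axes with the weakest ones. For noise with a dominant axis, almost no trajectory converges. In the first regime, we also prove that the stochastic network reaches the predicted connectivities from zero weights and spends almost all its time near them, over arbitrarily long horizons.

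## 1 Introduction

Synapses remain plastic when a network is not stimulated, so its own fluctuations can shape its connectivity. For a Hebbian rule the expected outcome is an imprint of the noise covariance. The outcome is less clear for spike-timing-dependent plasticity (STDP) with equal potentiation and depression. Such a rule detects only the direction of time, and white noise has none.

Galtier and Wainrib [1] introduced a slow-fast model in which this question can be posed precisely. With no input and a balanced rule ($a_+=a_-=a$), their system (17) is

$$
\begin{cases}
dv=\frac1\epsilon (W-l)v\,dt+\frac1{\sqrt\epsilon}\Sigma\,dB(t),\\
dz=\frac\gamma\epsilon (v-z)\,dt,\\
dW=\big[-\kappa W+a(vz^\top-zv^\top)\big]dt .
\end{cases}\tag{1}
$$

Here $v\in\mathbb R^n$ is the activity, $z$ is its recent average and $W$ is the connectivity. Under a weak connectivity assumption, they find a unique equilibrium of the averaged system and observe that the noise drops out of its leading term. They conclude that noise is written into the weights by the symmetric part of the rule alone.

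We ask what (1) learns when that assumption is removed. At $W=0$ the activity is reversible and the mean update vanishes. However, a small antisymmetric connectivity makes the fluctuations circulate, and the rule reinforces this circulation. The problem is to determine which rotations survive when all planes of $\mathbb R^n$ compete.

Several earlier works concern plasticity driven by noise. Kozloski and Cecchi [2] computed the mean antisymmetric update in a linear network with uncorrelated noise. Wei and Koulakov [3] showed that noise and STDP can maintain the amplitudes of prescribed symmetric patterns. Spontaneous spiking can also create motifs and chains [4, 5]. The closest work is that of Susman, Brenner and Barak [6]. In their simulations, an antisymmetric rule turns a random stimulus confined to a plane into a pair of imaginary eigenvalues, so the effect in a single plane was observed there. Yoon and Kim [7] constructed a steady connectivity of rank two for a sinusoidal input and examined its stability numerically. Extraction of spectral components is known for feedforward Hebbian learning [8] and feedforward STDP [9], and global convergence has been proved for a Hebbian/anti-Hebbian network [10].

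The present results go further in three respects: (i) they describe the global dynamics of the whole recurrent matrix, with no prescribed patterns and no expansion; (ii) they identify thresholds at which principal component extraction reverses or breaks down; and (iii) they control the stochastic system on unbounded time intervals. The sorting of eigenvalues by a matrix flow recalls Brockett's work [11]. The stochastic argument combines perturbed test functions [12] with Pemantle's idea of measuring the distance to a stable manifold [13].

Section 2 describes the structure of the averaged system and its equilibria. Section 3 contains the main results, Theorems 3.1, 3.2, 3.3 and 3.5. Section 4 discusses their interpretation. Proofs are in the appendices.

## 2 The averaged system: theory

### 2.1 Setting

Let $n\ge3$ and $l,\gamma,\kappa,a>0$, and let $D=\Sigma\Sigma^\top$ be positive definite. Scalars stand for multiples of the identity. The symmetric part of $W$ decays like $e^{-\kappa t}$. We therefore work in the invariant space $\mathcal S$ of real antisymmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and the associated norm $|\cdot|$. Put

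$$
b=l+\gamma,\qquad M=\frac{a\gamma}{\kappa l}D-b^2 .
$$

Let $m_1\ge\dots\ge m_n$ be the eigenvalues of $M$. Its orthonormal eigenvectors $\xi_1,\dots,\xi_n$ are the principal axes of the noise.

For frozen $W\in\mathcal S$, the fast variables have a centered Gaussian stationary law. Its moments $Q=\mathbb E[vv^\top]$ and $P=\mathbb E[vz^\top]$ satisfy

$$
2lQ-[W,Q]=D,\qquad P=\gamma(b-W)^{-1}Q, \tag{2}
$$

where $[W,Q]=WQ-QW$. The averaged system, equation (35) of [1], is

$$
\dot W=\bar G(W):=-\kappa W+a(P-P^\top). \tag{3}
$$

An equilibrium is a *sink* if all eigenvalues of its Jacobian have negative real part. It is *unstable* if one of them has positive real part. "Almost every" refers to Lebesgue measure on initial conditions in $\mathcal S$.

### 2.2 Energy and friction

**Definition 2.1** For $W,X\in\mathcal S$, the *energy* and the *friction operator* are

$$
E(W)=\tfrac12\,|W^\top W-M|^2,\qquad F_WX=2lY-[W,Y],\quad\text{where } Y=(b-W)X(b+W).
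$$

Let $(e_j)$ be a complex orthonormal basis with $We_j=i\theta_je_j$, and write $\hat X_{jk}=e_j^*Xe_k$. The operator $F_W$ multiplies $\hat X_{jk}$ by $\Delta(\theta_j,\theta_k)$, where

$$
\Delta(\theta,\theta')=\big(2l-i(\theta-\theta')\big)(b-i\theta)(b+i\theta').
$$

Thus $F_W$ is an invertible operator on $\mathcal S$, and

$$
\langle X,F_WX\rangle=\sum_{j,k}\operatorname{Re}\Delta(\theta_j,\theta_k)\,|\hat X_{jk}|^2,\qquad
\operatorname{Re}\Delta(\theta,\theta')=2l(b^2+\theta\theta')-b(\theta-\theta')^2. \tag{4}
$$

**Theorem 2.1** *System (3) is equivalent to*

$$
F_W\dot W=\kappa l\,(MW+WM+2W^3)=-\kappa l\,\nabla E(W). \tag{5}
$$

*In particular, $\kappa l\,\dot E=-\langle\dot W,F_W\dot W\rangle$.*

*Proof* See Appendix A.1. □

As long as the friction is positive, the network searches for an antisymmetric square root of $M$, in the sense $W^\top W\approx M$. By (4), positivity fails between modes whose frequencies are too far apart, so we need bounds on these frequencies.

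Write the spectrum of $W$ as $\pm i\omega_1,\pm i\omega_2,\dots$ with $\omega_1\ge\omega_2\ge\dots\ge0$, and an additional zero if $n$ is odd. Define $\alpha_1\ge\alpha_2\ge0$ by

$$
\alpha_1^2=\max\Big(0,\frac{m_1+m_2}{2}\Big),\qquad
\alpha_2^2=\max\Big(0,\frac{m_1+m_2+m_3+m_4}{4}\Big).
$$

For $n=3$, set $\omega_2=\alpha_2=0$.

**Lemma 2.2**

1. *Solutions of (3) exist for all $t\ge0$, are bounded and have constant rank.*
2. *For all $R,\delta>0$ there is $T$ such that $|W(0)|\le R$ and $t\ge T$ imply $\omega_k(W(t))\le\alpha_k+\delta$ for $k=1,2$.*
3. *The form (4) is positive definite on $\mathcal S$ whenever $W$ belongs to*
$$
\Omega=\{W\in\mathcal S:\ b(\omega_1+\omega_2)^2+2l\omega_1\omega_2<2lb^2\}.
$$

*Proof* See Appendix A.2. □

### 2.3 Equilibrium points

The following assumption holds for an open dense set of covariances.

**Assumption 2.1** The $m_p$ are distinct, and $m_p+m_q\notin\{0,4lb\}$ for $p\ne q$.

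**Definition 2.2** A *pairing* is a possibly empty family of disjoint pairs $\{p,q\}\subset\{1,\dots,n\}$, each with $m_p+m_q>0$. The remaining indices are *singletons*. The *states* of the pairing are the matrices

$$
W=\sum_{\{p,q\}}\pm\sqrt{\frac{m_p+m_q}{2}}\;\big(\xi_p\xi_q^\top-\xi_q\xi_p^\top\big),
$$

with one free sign for each pair.

**Property 2.3** *Under Assumption 2.1, the equilibria of (3) are exactly the states of all pairings. Each is a non-degenerate critical point of $E$.*

*Proof* See Appendix A.3. □

## 3 Learning from noise

We now determine which pairing, if any, the network selects.

### 3.1 Moderate noise: principal component analysis

Let $r$ be the number of integers $1\le k\le n/2$ with $m_{2k-1}+m_{2k}>0$. The *principal pairing* is $\{1,2\},\{3,4\},\dots,\{2r-1,2r\}$. Let $\mathcal P$ be the set of its $2^r$ states.

**Assumption 3.1** $\;b(\alpha_1+\alpha_2)^2+2l\alpha_1\alpha_2<2lb^2$.

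This condition does not involve $n$. It holds whenever

$$
\alpha_1^2<\frac{lb^2}{l+2b}. \tag{6}
$$

If $\alpha_2=0$, it reduces to $\alpha_1^2<2lb$.

**Theorem 3.1** *Under Assumptions 2.1 and 3.1, every solution of (3) converges to an equilibrium, and almost every solution converges to a point of $\mathcal P$. The points of $\mathcal P$ are sinks and are the global minimizers of $E$. All other equilibria are hyperbolic and unstable.*

*Proof* See Appendix B.2. □

Let $d_1>\dots>d_n$ be the eigenvalues of $D$. The connectivity always decays to zero if $a\gamma(d_1+d_2)<2\kappa lb^2$. Beyond this threshold, the learned drift $W-l$ acts on the $k$th principal plane, $k\le r$, with eigenvalues $-l\pm i\omega_k$, where

$$
\omega_k^2=\frac{a\gamma\,(d_{2k-1}+d_{2k})}{2\kappa l}-(l+\gamma)^2 .
$$

*Remark 3.1* With no input, Assumption 3.2 of [1] implies $m_1<0$. The uniqueness result of that paper therefore lies within the case $r=0$.

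### 3.2 Strong and nearly isotropic noise: reversal of the pairing

For even $n$, the *nested pairing* is $\{1,n\},\{2,n-1\},\dots,\{n/2,n/2+1\}$.

**Theorem 3.2** *Let $n\ge4$ be even and let $\bar m>lb^2/(l+2b)$. There is $\eta>0$ such that, if $|M-\bar m|<\eta$ and Assumption 2.1 holds, then almost every solution of (3) converges to a state of the nested pairing. These $2^{n/2}$ states are sinks.*

*Proof* See Appendix B.3. □

The constant in (6) is therefore optimal for every even $n\ge4$. The proof also explains the reversal. The connectivity approaches an invariant manifold along which the friction is negative, and learning then increases the energy.

### 3.3 A dominant source of noise: failure of convergence

**Theorem 3.3** *Suppose that Assumption 2.1 holds, together with one of the following conditions:*

1. *$n\ge4$, $\alpha_2=0$ and $\alpha_1^2>2lb$.*
2. *Either $n$ is even or $m_2+m_n<4lb$, and $m_1$ is sufficiently large given $l,b,m_2,\dots,m_n$.*

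*Then every equilibrium is unstable. Almost every solution of (3) is bounded and has no limit.*

*Proof* See Appendix B.4. □

The first case can occur whenever $\gamma>l$. It shows that, for generic spectra with $n\ge4$ and $\alpha_2=0$, Assumption 3.1 is necessary as well as sufficient for convergence. In a symmetric example, the motion that replaces convergence can be found exactly.

**Property 3.4** *Let $n=3$ and $M=m+\rho\,\xi\xi^\top$, where $\xi$ is a unit vector and $m<2lb<m+\rho/2$. Almost every solution of (3) approaches one of two periodic orbits. On these orbits $\omega_1^2=2lb$, and the axis $\ker W$ precesses uniformly around $\xi$ at an angle $\beta$ given by $\sin^2\beta=2(2lb-m)/\rho$.*

*Proof* See Appendix B.5. □

### 3.4 The stochastic network over long times

Averaging on a fixed time interval misses these phenomena if one starts, as in [1], from $W=0$, because the averaged solution then stays at zero. The next result concerns system (1) itself and allows any horizon.

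**Theorem 3.5** *Suppose that Assumptions 2.1 and 3.1 hold. For each deterministic initial condition with $W(0)\in\mathcal S$, there is $C$ such that the solution of (1) satisfies*

$$
\frac1T\int_0^T\mathbb E\big[\operatorname{dist}(W^\epsilon_t,\mathcal P)^2\big]\,dt\le C\,|\log\epsilon|\,\Big(\epsilon+\frac1T\Big)
$$

*for all $\epsilon\in(0,\frac12]$ and all $T>0$.*

*Proof* See Appendix C. □

The principal planes are thus learned on any horizon much longer than $|\log\epsilon|$. If the network starts from $v=z=0$ and $W=0$, its law is invariant under the reflections $\xi_p\mapsto-\xi_p$. The $2^r$ choices of directions of rotation are then equally likely.

## 4 Discussion

A balanced timing rule can extract the spatial structure of a signal that has no temporal structure. The results suggest three interpretations.

- **Variance is converted into frequency.** In the regime of Theorem 3.1, each learned plane becomes a damped oscillator, and the oscillators are ordered by the variance they receive. The neurons are identical, and no normalization beyond linear decay is needed.
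- **Noise can sustain a memory.** The covariance fixes the planes and frequencies but leaves $r$ signs free. The averaged system retains these $r$ bits indefinitely, despite synaptic decay. This combines the rehearsal mechanism of [3] with the coding by imaginary eigenvalues of [6].
- **Weights can keep moving in a stationary environment.** The motion in Theorem 3.3 is present in the limit of infinitely slow learning. In Property 3.4 the weights change forever while the frequency of the activity settles at $\sqrt{2l(l+\gamma)}$, independently of the noise level in that range.

Several questions remain open. The three regimes do not exhaust all spectra, and we identify the non-stationary attractors only in Property 3.4. Theorem 3.5 covers only the first regime and does not estimate the time needed to reverse a learned rotation. Finally, the identity (5) relies on linear activity and exact balance.

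## Appendix A: Proofs of Section 2

### A.1 Proof of Theorem 2.1

Since $P^\top=\gamma Q(b+W)^{-1}$, we have

$$
(b-W)(P-P^\top)(b+W)=\gamma(QW+WQ).
$$

Left and right multiplications by $W$ commute, so (2) gives $F_W(P-P^\top)=\gamma(DW+WD)$. Also, $F_WW=2l(b^2W-W^3)$. Therefore

$$
F_W\bar G(W)=a\gamma(DW+WD)-2\kappa l\,(b^2W-W^3)=\kappa l\,(MW+WM+2W^3).
$$

Finally, $E(W)=\frac12\operatorname{tr}[(W^2+M)^2]$. Its differential in the direction $X\in\mathcal S$ is

$$
\operatorname{tr}[(W^2+M)(WX+XW)]=-\langle X,MW+WM+2W^3\rangle.\qquad\square
$$

### A.2 Proof of Lemma 2.2

The field $\bar G$ is analytic, so solutions are analytic in time. By Rellich's theorem [14, Chapter II, §6], the eigenvalues $\theta_j(t)$ and orthonormal eigenvectors $e_j(t)$ of the Hermitian matrix $-iW(t)$ can be chosen analytic. Since $i\dot\theta_j=e_j^*\dot We_j$, the diagonal entries of (5) give

$$
\dot\theta_j=\kappa\,\theta_j\,\frac{e_j^*Me_j-\theta_j^2}{b^2+\theta_j^2}. \tag{7}
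$$

Each branch therefore vanishes identically or keeps its sign, and the rank is constant.

Take $k\in\{1,2\}$ positive branches. The conjugates of their eigenvectors belong to negative eigenvalues, so the $2k$ real vectors $\sqrt2\operatorname{Re}e_j$, $\sqrt2\operatorname{Im}e_j$ are orthonormal. By Ky Fan's maximum principle,

$$
\sum_j e_j^*Me_j\le\tfrac12(m_1+\dots+m_{2k})\le k\alpha_k^2 .
$$

Let $\Phi(x)=b^2\log x+x$, and define $\bar x$ by $\Phi(\bar x)=\frac1k\sum_j\Phi(\theta_j^2)$. Since $\Phi$ is increasing and concave, $\min_j\theta_j^2\le\bar x\le\frac1k\sum_j\theta_j^2$. Equation (7) yields

$$
\frac{d}{dt}\Phi(\bar x)=\frac{2\kappa}{k}\sum_j\big(e_j^*Me_j-\theta_j^2\big)\le2\kappa(\alpha_k^2-\bar x).
$$

Hence $\bar x$ is bounded. It enters $(0,(\alpha_k+\delta)^2]$ within a time depending only on $R$ and $\delta$, and stays there. The case $k=1$ gives global existence and the bound on $\omega_1$. The case $k=2$, applied to every two positive branches, gives the bound on $\omega_2$.

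For the third assertion, the case $W=0$ is immediate. Otherwise, choose conjugate basis vectors $e,\bar e$ for the eigenvalues $\pm i\omega_1$. The two entries of $\hat X$ linking them vanish, because $e^\top Xe=0$. For every other off-diagonal entry, one frequency has modulus at most $\omega_1$ and the other at most $\omega_2$. Thus

$$
\operatorname{Re}\Delta\ge2lb^2-2l\omega_1\omega_2-b(\omega_1+\omega_2)^2>0 .
$$

On the diagonal, $\Delta=2l(b^2+\theta_j^2)>0$. □

### A.3 Proof of Property 2.3 and computation of the Hessian

We use the basis $(\xi_p)$. An equilibrium satisfies $MW+WM+2W^3=0$. Taking the commutator with $W$ gives $[W^2,M]=0$, so $W^2=-\operatorname{diag}(x_p)$. The equation becomes

$$
(m_p+m_q-2x_p)W_{pq}=0 .
$$

The $m_q$ are distinct, so each row has at most one non-zero entry. Such an entry satisfies $W_{pq}^2=x_p=(m_p+m_q)/2$. Thus $W$ is a state of a pairing. The converse follows by substitution.

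Let $\bar p$ be the partner of $p$, with $\bar p=p$ for a singleton, and put $w_p=W_{p\bar p}$. The Hessian of $E$ at $W$ is

$$
HX=-MX-XM-2(W^2X+WXW+XW^2), \tag{8}
$$

that is,

$$
(HX)_{pq}=(2w_p^2+2w_q^2-m_p-m_q)X_{pq}+2w_pw_qX_{\bar p\bar q}.
$$

It decomposes as follows.

- (a) The entry within a pair has eigenvalue $4w_p^2>0$.
- (b) The entry between two singletons $p,q$ has eigenvalue $-(m_p+m_q)$.
- (c) The entries between a pair $\{p,\bar p\}$ and a singleton $q$ have eigenvalues $m_p-m_q$ and $m_{\bar p}-m_q$.
- (d) The entries between two pairs form two $2\times2$ blocks. On $(X_{pq},X_{\bar p\bar q})$ the block is
$$
\begin{pmatrix}m_{\bar p}+m_{\bar q}&2w_pw_q\\2w_pw_q&m_p+m_q\end{pmatrix}.
$$
Its trace is positive and its determinant is $(m_p-m_{\bar q})(m_{\bar p}-m_q)$. The other block is obtained by exchanging $q$ and $\bar q$.

By Assumption 2.1, $H$ is invertible. □

The two determinants in (d) also give the number of negative eigenvalues contributed by two pairs. It is $0$ if they are *separated* ($p<\bar p<q<\bar q$), $1$ if they *cross* ($p<q<\bar p<\bar q$), and $2$ if they are *nested* ($p<q<\bar q<\bar p$).

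## Appendix B: Proofs of Sections 3.1–3.3

### B.1 Linearization

At an equilibrium, the Jacobian of (3) is $J=-\kappa l\,F_W^{-1}H$. Under Assumption 2.1 it is invertible. The next lemma is a form of Lyapunov's classical criterion.

**Lemma B.1** *Let $\mathcal V$ be a $J$-invariant subspace on which $\sigma\langle X,F_WX\rangle$ is positive definite, where $\sigma=\pm1$. Then $J|_{\mathcal V}$ has no eigenvalue on the imaginary axis. All its eigenvalues have negative real part if and only if $\sigma\langle X,HX\rangle$ is positive definite on $\mathcal V$.*

*Proof* Along a non-zero solution of $\dot X=JX$ in $\mathcal V$,

$$
\frac d{dt}\,\sigma\langle X,HX\rangle=-\frac{2\sigma}{\kappa l}\langle JX,F_WJX\rangle<0 .
$$

This excludes constant and periodic solutions. If $\sigma\langle X,HX\rangle$ is positive definite, it is a strict Lyapunov function. Conversely, if all solutions tend to zero, it decreases strictly to zero and so is initially positive. □

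Call the pairs and singletons *cells*. The matrices supported on the entries between two given cells form a subspace invariant under $H$, $F_W$ and $J$.

**Lemma B.2** *Consider a pair of frequency $\theta>0$. On the subspace linking it to a singleton $q$, the trace of $J$ is*

$$
-2\kappa l\,(\theta^2-m_q)\operatorname{Re}\frac1{\Delta(\theta,0)} .
$$

*On the subspace linking it to a pair of frequency $\theta'>0$, the trace is*

$$
-2\kappa l\sum_{\pm}(\theta\pm\theta')^2\operatorname{Re}\frac1{\Delta(\theta,\pm\theta')} .
$$

*Proof* Use the coordinates $\hat X_{jk}$ on the complexified subspace, with $e_j$ in the first cell and $e_k$ in the second. In these coordinates $F_W$ is diagonal. By (8), the diagonal coefficients of $H$ are

$$
2(\theta_j^2+\theta_j\theta_k+\theta_k^2)-e_j^*Me_j-e_k^*Me_k .
$$

For a pair, $e_j=(\xi_p\pm i\xi_{\bar p})/\sqrt2$, so $e_j^*Me_j=\theta_j^2$. For a singleton, $\theta_k=0$ and $e_k^*Me_k=m_q$. Sum over $j,k$ and use $\Delta(-\theta,-\theta')=\overline{\Delta(\theta,\theta')}$. □

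We also use the fact that the solutions converging to an unstable equilibrium form a null set. Indeed, by the center-stable manifold theorem [15, Theorem III.7], each of them eventually lies in a fixed $C^1$ submanifold of positive codimension. The preimages of this submanifold under the integer-time maps are null.

### B.2 Proof of Theorem 3.1

By Assumption 3.1, the compact set

$$
K_\delta=\{\omega_1\le\alpha_1+\delta,\ \omega_2\le\alpha_2+\delta\}
$$

lies in $\Omega$ for small $\delta>0$. By Lemma 2.2, every solution eventually stays in $K_\delta$, and in particular all equilibria belong to it. By Theorem 2.1, $\dot E<0$ on $\Omega$ except at equilibria. Each limit set is therefore a connected set of equilibria. There are finitely many equilibria, so every solution converges.

Apply Lemma B.1 with $\mathcal V=\mathcal S$ and $\sigma=1$. All equilibria are hyperbolic, and the sinks are those with $H>0$. By (b), (c) and (d), this means that:

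- any two singletons have $m_p+m_q<0$;
- every paired index precedes every singleton;
- any two pairs are separated.

The last two conditions say that the pairing is $\{1,2\},\dots,\{2k-1,2k\}$ for some $k\le r$. The first then says that $k=r$.

The other equilibria are unstable and attract a null set. Finally, $E$ is coercive, its local minimizers are the points of $\mathcal P$, and it takes the same value at all of them. □

### B.3 Proof of Theorem 3.2

Write $n=2N$.

*1. The isotropic system.* For $M=\bar m$, the compact manifold $\mathcal N_0=\{W\in\mathcal S:W^2=-\bar m\}$ consists of equilibria. Its tangent space at $W$ is $\{X\in\mathcal S:XW=-WX\}$, of dimension $N(N-1)$. Its normal space is $\{X\in\mathcal S:XW=WX\}$.

On the normal space, $H=4\bar m$ and $F_W=2l(b^2+\bar m)$, so $J=-2\kappa\bar m/(b^2+\bar m)<0$. For a tangent vector, $\hat X_{jk}=0$ unless $\theta_j=-\theta_k$. Hence (4) gives

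$$
\langle X,F_WX\rangle=2\big(lb^2-(l+2b)\bar m\big)|X|^2, \tag{9}
$$

which is negative definite.

*2. Perturbation.* We use the persistence theorem for compact normally attracting manifolds [16, Theorem 4.1]. It provides a neighborhood $\mathcal U$ of $\mathcal N_0$ such that, for $M$ close to $\bar m$, system (3) has a compact, invariant, normally attracting $C^1$ manifold $\mathcal N$. This manifold tends to $\mathcal N_0$ in the $C^1$ sense as $M\to\bar m$. Every solution entering $\mathcal U$ is asymptotic to a solution in $\mathcal N$.

If $W(0)$ is invertible, (7) shows that all limit points of each $\theta_j^2$ lie in $[m_n,m_1]$. For small $\eta$, every such solution therefore enters $\mathcal U$. This covers almost every initial condition.

*3. Dynamics on $\mathcal N$.* By (9) and continuity, the friction form is negative definite on the tangent spaces of $\mathcal N$. Since $\dot W$ is tangent to $\mathcal N$, Theorem 2.1 gives $\dot E>0$ there, except at equilibria. Every solution in $\mathcal N$ thus converges to an equilibrium. This equilibrium is an invertible matrix, so it has $N$ pairs.

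Apply Lemma B.1 with $\mathcal V=T_W\mathcal N$ and $\sigma=-1$. Together with normal attraction, it shows that the equilibrium is hyperbolic. It can be a sink only if $H$ has at least $N(N-1)=2\binom N2$ negative eigenvalues. By (a) and (d), this requires every two pairs to be nested, which characterizes the nested pairing.

All other equilibria in $\mathcal N$ are unstable, so almost every solution converges to a nested state. At least one nested state is then a sink. The reflections $\xi_p\mapsto-\xi_p$ are symmetries of (3) and permute the nested states transitively, so all of them are sinks. □

### B.4 Proof of Theorem 3.3

There are finitely many equilibria, so it suffices to show that each is unstable. Recall that $\operatorname{Re}\Delta(\theta,0)=b(2lb-\theta^2)$. By (b), two singletons $p,q$ give the eigenvalue $\kappa(m_p+m_q)/(2b^2)$ of $J$.

*Case 1.* No four of the $m_p$ have positive sum, so a pairing has at most one pair. The zero matrix is unstable because $m_1+m_2>0$. Consider a single pair of frequency $\theta$. By Assumption 2.1, $\theta^2\ne2lb$.

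- If $\theta^2>2lb$, some singleton has $m_q<\theta^2$, since otherwise four of the $m_p$ would have positive sum. The first trace in Lemma B.2 is then positive.
- If $\theta^2<2lb$, the pair is not $\{1,2\}$, so some singleton precedes one of its members. On the corresponding subspace the friction is positive definite, and $H$ has a negative eigenvalue by (c). Lemma B.1 gives instability.

*Case 2.* Let $m_1\to\infty$ with the other eigenvalues fixed.

- If $1$ is paired, its frequency $\theta$ tends to infinity while all other frequencies stay bounded. Since $n\ge3$, there is another cell. By (4), the corresponding trace in Lemma B.2 is positive for large $m_1$.
- If $1$ and another index $q$ are singletons, then $m_1+m_q>0$ gives instability.
- If $1$ is the only singleton, then $n$ is odd. The pair containing $n$ has $\theta^2\le(m_2+m_n)/2<2lb$ and $\theta^2<m_1$. The first trace in Lemma B.2 is again positive. □

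### B.5 Proof of Property 3.4

Let $W\neq0$ have eigenvectors $e_\pm$ for the eigenvalues $\pm i\theta$, and a real unit kernel vector $e_0$. Put $c_j=e_j^*\xi$, $x=\theta^2$ and $s=1-c_0^2=2|c_\pm|^2$. For $j=\pm$, equation (5) gives

$$
\Delta(\theta_j,0)\,e_j^*\dot We_0=i\kappa l\rho\,\theta_jc_jc_0 . \tag{10}
$$

Differentiating $We_0=0$ yields $e_j^*\dot e_0=-\kappa l\rho\,c_jc_0/\Delta(\theta_j,0)$. Since $e_0^\top\dot e_0=0$, it follows that $\dot c_0=-\kappa l\rho\,s\,c_0\operatorname{Re}[1/\Delta(\theta,0)]$.

Set $x_*=2lb$ and $s_*=2(x_*-m)/\rho\in(0,1)$. With (7) we obtain the closed system

$$
\dot x=\frac{2\kappa x}{b^2+x}\Big(\frac\rho2(s-s_*)-(x-x_*)\Big),\qquad
\dot s=-\frac{2\kappa l\rho\;s(1-s)(x-x_*)}{b\,(4l^2+x)(b^2+x)} .
$$

This is a predator-prey system. The Volterra-type function

$$
L(x,s)=\frac{2l}b\int_{x_*}^x\frac{u-x_*}{u(4l^2+u)}\,du+\int_{s_*}^s\frac{u-s_*}{u(1-u)}\,du
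$$

has compact sublevel sets in $(0,\infty)\times(0,1)$ and satisfies

$$
\dot L=-\frac{4\kappa l\,(x-x_*)^2}{b\,(4l^2+x)(b^2+x)} .
$$

By LaSalle's principle, $(x,s)\to(x_*,s_*)$ whenever $x(0)>0$ and $0<s(0)<1$.

In $\mathcal S\simeq\mathbb R^3$, the invariant set $\{x=x_*,\,s=s_*\}$ consists of two circles. By (10), they contain no equilibrium. The flow commutes with rotations around $\xi$, so the motion on each circle is uniform. Finally, $s=\sin^2\beta$. □

## Appendix C: Proof of Theorem 3.5

Let $\mathcal E$ be the finite set of equilibria. The constants $c,C>0$ may change from line to line but do not depend on $\epsilon$ or $T$.

### C.1 Moments and correctors

Since $W$ is antisymmetric,

$$
d|v|^2=\epsilon^{-1}(\operatorname{tr}D-2l|v|^2)\,dt+2\epsilon^{-1/2}v^\top\Sigma\,dB .
$$

Itô's formula for powers of $|v|^2$ bounds every moment of $v$, uniformly in $t$ and $\epsilon$. The variable $z$ is a weighted average of $z(0)$ and past values of $v$. Likewise, $W$ is a weighted average of $W(0)$ and past values of $g(y)/\kappa$, where

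$$
y=(v,z),\qquad g(y)=a(vz^\top-zv^\top).
$$

Hence there is no explosion, and by Jensen's inequality all moments of $(y,W)$ are uniformly bounded. This justifies the uses of Dynkin's formula below.

The generator of (1) is $\mathcal L=\epsilon^{-1}\mathcal A_W+G\cdot\nabla_W$, where $G=-\kappa W+g(y)$ and

$$
\mathcal A_W=(B_Wy)\cdot\nabla_y+\tfrac12\operatorname{tr}(D\nabla_v^2),\qquad
B_W=\begin{pmatrix}W-l&0\\ \gamma&-\gamma\end{pmatrix}.
$$

The invariant Gaussian law $\nu_W$ of $\mathcal A_W$ is non-degenerate by the Kalman rank condition, since $D>0$ and $\gamma>0$. As $e^{tW}$ is orthogonal, $\|e^{tB_W}\|\le Ce^{-ct}$ uniformly on $\mathcal S$. By Duhamel's formula, the same holds for its derivative in $W$.

Let $\phi(y,W)$ be $\int_0^\infty g(e^{tB_W}y)\,dt$ minus its mean under $\nu_W$. It is a quadratic polynomial in $y$, and

$$
\mathcal A_W\phi=\bar G-G,\qquad|\phi|+|\nabla_W\phi|\le C(1+|y|^2).
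$$

For a smooth function $f(W)$, put $f_1=\langle\phi,\nabla f\rangle$. Then

$$
\mathcal L(f+\epsilon f_1)=\bar G\cdot\nabla f+\epsilon\,G\cdot\nabla_Wf_1 . \tag{11}
$$

The $\nu_W$-mean of $G\cdot\nabla_Wf_1$ has the form $\zeta\cdot\nabla f+\operatorname{tr}(\Gamma\nabla^2f)$, where $\zeta$ and the symmetric operator $\Gamma$ are smooth in $W$. With $\phi_X=\langle\phi,X\rangle$, we have

$$
\langle X,\Gamma X\rangle=-\nu_W(\phi_X\mathcal A_W\phi_X)=\tfrac12\,\nu_W\big(|\Sigma^\top\nabla_v\phi_X|^2\big).
$$

This form is positive definite. Indeed, if it vanished at $X$, then $\phi_X$ would not depend on $v$. Comparing the coefficients of $v$ in the equation for $\phi_X$ would give $\gamma\nabla_z\phi_X=-2aXz$. An antisymmetric linear field is a gradient only if it is zero, so $X=0$.

The operator $\mathcal A_W$ is invertible on polynomials of degree at most four modulo constants. It is triangular with respect to the degree, and its eigenvalues there are sums of eigenvalues of $B_W$. We can thus solve

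$$
\mathcal A_Wf_2=\nu_W(G\cdot\nabla_Wf_1)-G\cdot\nabla_Wf_1 .
$$

The solution is a polynomial of degree at most four in $y$. Its coefficients are linear combinations, smooth in $W$, of first and second derivatives of $f$. For $f^\epsilon=f+\epsilon f_1+\epsilon^2f_2$ we obtain

$$
\mathcal Lf^\epsilon=\bar G\cdot\nabla f+\epsilon\,\zeta\cdot\nabla f+\epsilon\operatorname{tr}(\Gamma\nabla^2f)+\epsilon^2G\cdot\nabla_Wf_2 . \tag{12}
$$

If $f$ is supported in a fixed compact set, the last term is bounded by $C\epsilon^2\|f\|_{C^3}(1+|y|^6)$ and vanishes outside that set.

### C.2 Time spent away from the equilibria

We first construct a smooth function $V$, quadratic outside a compact set, such that

$$
\bar G\cdot\nabla V\le-c\operatorname{dist}(W,\mathcal E)^2 . \tag{13}
$$

Take $K_\delta\subset\Omega$ as in Appendix B.2, and a smooth $h\ge0$ vanishing exactly on $K_\delta$. Let $Z(W)$ be the integral of $h$ along the forward solution of (3) starting at $W$. By the uniform entry time in Lemma 2.2, $Z$ is smooth, and $\bar G\cdot\nabla Z=-h$.

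Equation (7) gives $\bar G\cdot\nabla|W|^2\le C-2\kappa|W|^2$. Choose $R$ such that $K_\delta\subset\{|W|<R\}$ and this derivative is at most $-\kappa|W|^2$ for $|W|\ge R$. For $A$ large, $E+AZ$ has strictly negative derivative on $\{|W|\le3R\}\setminus\mathcal E$, because $h$ is bounded below on the part of this ball outside $\Omega$. Set

$$
V=\chi_0\,(E+AZ)+A'\psi(|W|^2).
$$

Here $\chi_0$ is a smooth cutoff equal to $1$ for $|W|\le2R$ and to $0$ for $|W|\ge3R$. The function $\psi$ is smooth and non-decreasing, vanishes on $[0,R^2]$, and has slope $1$ on $[4R^2,\infty)$.

For $A'$ large, $\bar G\cdot\nabla V<0$ outside $\mathcal E$. Inequality (13) holds near infinity by construction. It holds near $\mathcal E$ because $\bar G\cdot\nabla E\le-c|\bar G|^2$ there and $J$ is invertible. By compactness, it holds everywhere.

Dynkin's formula applied to (11) with $f=V$, together with the moment bounds, now gives

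$$
\int_0^T\mathbb E\big[\operatorname{dist}(W_t^\epsilon,\mathcal E)^2\big]\,dt\le C(1+\epsilon T). \tag{14}
$$

### C.3 Time spent near an unstable equilibrium

Let $W_0\in\mathcal E\setminus\mathcal P$. It is hyperbolic and unstable. In linear coordinates $(X_s,X_u)$ along its stable and unstable subspaces, its local stable manifold is a smooth graph $X_u=h_s(X_s)$. Put $x(W)=X_u-h_s(X_s)$.

The map $x$ is a submersion, and its derivative along $\bar G$ vanishes where $x=0$. Hence $\dot x=U(W)x$ along (3), where $U$ is continuous and $U(W_0)$ is the unstable part of $J$. For a suitable Euclidean norm on the unstable subspace, there is $\lambda>0$ with

$$
\bar G\cdot\nabla|x|^2\ge2\lambda|x|^2
$$

on a closed ball $\mathcal B'$ centered at $W_0$ and containing no other equilibrium.

Let $\mathcal B$ be the concentric ball of half the radius. Let $\chi\ge0$ be a smooth cutoff equal to $1$ on $\mathcal B$ and supported in $\mathcal B'$. For a constant $K>0$ to be chosen, define

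$$
f=\chi\log\varrho^2,\qquad\varrho^2=K\epsilon+|x|^2 .
$$

Then $|f|\le C|\log\epsilon|$, and $|\nabla^kf|\le C\epsilon^{-k/2}$ for $k=1,2,3$.

The matrix $\Gamma_x=(dx)\,\Gamma\,(dx)^\top$ is uniformly positive definite on $\mathcal B$. On this ball,

$$
\begin{aligned}
\epsilon\operatorname{tr}(\Gamma\nabla^2f)
&=\frac{2\epsilon\operatorname{tr}\Gamma_x}{\varrho^2}-\frac{4\epsilon\,x^\top\Gamma_xx}{\varrho^4}+O\Big(\frac\epsilon\varrho\Big)\\
&\ge\frac{c_1\epsilon}{\varrho^2}-\frac{C_1|x|^2}{K\varrho^2}-C\sqrt\epsilon ,
\end{aligned}
$$

where $c_1,C_1>0$ do not depend on $K$. Choose $K=C_1/\lambda$. The first three terms of (12) then add up, on $\mathcal B$, to at least

$$
\frac{\lambda|x|^2+c_1\epsilon}{K\epsilon+|x|^2}-C\sqrt\epsilon\ \ge\ 2c_2-C\sqrt\epsilon,\qquad 2c_2=\min(\lambda,c_1/K).
$$

On $\mathcal B'\setminus\mathcal B$ they add up to at least $-C|\log\epsilon|$, since $\chi\,\bar G\cdot\nabla\log\varrho^2\ge0$.

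The last term of (12) is bounded by $C\sqrt\epsilon(1+|y|^6)$ on $\mathcal B'$. Using

$$
C\sqrt\epsilon\,(1+|y|^6)\le c_2+C'\epsilon(1+|y|^{12}),
$$

we obtain

$$
\mathcal Lf^\epsilon\ge c_2\mathbf 1_{\mathcal B}-C|\log\epsilon|\,\mathbf 1_{\mathcal B'\setminus\mathcal B}-C\epsilon(1+|y|^{12}).
$$

Moreover, $|f^\epsilon|\le C(|\log\epsilon|+|y|^4)$. The set $\mathcal B'\setminus\mathcal B$ is at positive distance from $\mathcal E$, so (14) bounds the expected time spent in it by $C(1+\epsilon T)$. Dynkin's formula gives

$$
\int_0^T\mathbb P(W^\epsilon_t\in\mathcal B)\,dt\le C|\log\epsilon|\,(1+\epsilon T). \tag{15}
$$

Finally,

$$
\operatorname{dist}(W,\mathcal P)^2\le C\operatorname{dist}(W,\mathcal E)^2+C\sum\mathbf 1_{\mathcal B}(W),
$$

where the sum runs over the balls around the finitely many unstable equilibria. Combining (14) and (15) and dividing by $T$ proves the theorem. □
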